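# Finite termination properties of spectral projected gradient methods at weak sharp minima

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Liu and Yang stated that both spectral projected gradient methods, SPG1 and SPG2, terminate finitely under weak sharpness, and gave the proof for SPG1. We show that SPG2 can compute an exact solution at every iteration and reject it every time. This happens for every choice of parameters and of a deterministic backtracking rule, on a nonconvex problem in the plane and on a convex problem in Hilbert space. Both examples have a $1/2$-Hölder gradient, and this exponent cannot be increased. For convex weakly sharp problems in $R^n$ with a uniformly continuous gradient, we prove by a volume argument that SPG2 does terminate. For such problems with a $\nu$-Hölder gradient, the number of iterations from a small distance $r$ is $1$ if $\nu>1/2$, $O(n)$ if $\nu=1/2$, and $O(r^{-(1+\nu)(1-2\nu)/(2\nu)})$ for fixed $n$ if $\nu<1/2$. The last two orders are attained when the Hölder constant is large enough. The last is attained in every sufficiently large dimension, with the usual fixed-ratio Armijo search.

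*Keywords:* Spectral projected gradient; Weak sharp minima; Finite termination; Lower bounds

## 1. Introduction

Consider the problem

$$\min\{f(x):x\in\Omega\},\tag{1}$$

where $\Omega\subseteq R^n$ is nonempty, closed and convex and $f:R^n\to R$ is continuously differentiable. Birgin, Martínez and Raydan [6] proposed two methods for (1), built on the Barzilai–Borwein steplength [5] and the nonmonotone line search of [11]. SPG1 backtracks along the projection arc. SPG2 projects once per iteration and backtracks along the resulting segment.

Burke and Ferris [7] showed that, at a weak sharp solution set, finite termination is governed by the convergence of the projected gradients to zero. Marcotte and Zhu [13] treated variational inequalities. Matsushita and Xu [14] proved finite termination of the proximal point, gradient projection and extragradient methods in Hilbert space. Those methods produce each iterate by a projection or a proximal step. For searches along a segment, Iusem [12] proved convergence of the monotone projected gradient method on convex problems. Garber [10] bounded the termination time of the Frank–Wolfe method at a strictly complementary vertex solution.

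The closest work is that of Wang, Liu and Yang [16]. For both SPG methods they state that the projected gradients tend to zero when $\nabla f$ is uniformly continuous and the function values are bounded below. Under weak sharpness, they also state that bounded runs terminate finitely [16, Theorem 5.1], and that boundedness is unnecessary for convex $f$ with a uniformly continuous gradient [16, Theorem 5.2]. The termination proofs are written for SPG1. They use the fact that $x_{k+1}$ is the projection of a gradient step, which need not hold for SPG2 once it backtracks.

In this paper we determine how much of this theory holds for SPG2. Theorem 5.1 and Corollary 3.5 of [16] are false for SPG2, already in $R^2$ with a $1/2$-Hölder gradient. Theorem 5.1 becomes true if the gradient has a modulus of continuity $o(\sqrt t)$. Theorem 5.2, with uniform continuity assumed on $\Omega$, is true for SPG2 in $R^n$ and false in Hilbert space.

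We also obtain matching upper and lower bounds. Let the problem be convex and weakly sharp, with a $\nu$-Hölder gradient, and let the starting point lie at a sufficiently small distance $r$ from the solution set. The worst-case numbers of iterations have the following orders.

| | $\nu>1/2$ | $\nu=1/2$ | $\nu<1/2$, $n$ fixed |
|---|---|---|---|
| SPG1 | $1$ | $1$ | $1$ |
| SPG2 | $1$ | $n$ | $r^{-(1+\nu)(1-2\nu)/(2\nu)}$ |

Both lower bounds assume a sufficiently large Hölder constant. The last one also assumes a fixed backtracking ratio $\sigma$, an Armijo constant $\gamma<\min\{\sigma,1-\sigma\}$, the initial steplength $\alpha_{\min}$, and $n\geqslant1+M/\gamma$, where $M$ is the memory. Thus for $\nu<1/2$ the worst case deteriorates as the starting point approaches the solution set. To our knowledge, this dependence of finite termination on dimension and smoothness has not been observed before.

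Section 2 states the algorithms and some lemmas. Section 3 treats general objectives and Section 4 convex ones. The iteration bounds are proved in Section 5.

## 2. Definitions and lemmas

The *parameters* are an integer $M\geqslant1$ and numbers $\gamma\in(0,1)$, $0<\sigma_1<\sigma_2<1$ and $0<\alpha_{\min}<\alpha_{\max}$. Write

$$f_k=f(x_k),\quad g_k=\nabla f(x_k),\quad k'=\max\{0,k-M+1\},\quad F_k=\max_{k'\leqslant j\leqslant k}f_j .$$

Both methods start from $x_0\in\Omega$ and $\alpha_0\in[\alpha_{\min},\alpha_{\max}]$, and stop when $x_k$ is stationary.

**SPG2** [6, Algorithm 2.2]. Put $p_k=P_\Omega(x_k-\alpha_kg_k)$, $d_k=p_k-x_k$ and $\delta_k=-\langle g_k,d_k\rangle$. Starting from $\lambda=1$, replace $\lambda$ by a number in $[\sigma_1\lambda,\sigma_2\lambda]$ until

$$f(x_k+\lambda d_k)\leqslant F_k-\gamma\lambda\delta_k.\tag{2}$$

Call the accepted value $\lambda_k$ and set $x_{k+1}=x_k+\lambda_kd_k$. Finally, set

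$$\alpha_{k+1}=P_{[\alpha_{\min},\alpha_{\max}]}\left(\frac{\|x_{k+1}-x_k\|^2}{\langle x_{k+1}-x_k,g_{k+1}-g_k\rangle}\right),\tag{3}$$

with $\alpha_{k+1}=\alpha_{\max}$ if the denominator is not positive.

**SPG1** [6, Algorithm 2.1]. Starting from $\lambda=\alpha_k$, reduce $\lambda$ in the same way until $x_+=P_\Omega(x_k-\lambda g_k)$ satisfies $f(x_+)\leqslant F_k+\gamma\langle g_k,x_+-x_k\rangle$. Set $x_{k+1}=x_+$ and use (3).

A *backtracking rule* chooses each reduced $\lambda$ deterministically from the points, values and gradients computed so far. Examples are $\lambda\mapsto\sigma\lambda$ and safeguarded interpolation. Our positive results hold for all admissible choices of the reduced values.

Let $S$ be the set of stationary points of (1). We assume that it is nonempty, closed and convex, and write $\bar x=P_S(x)$. The derivative of $f$ along a segment in $S$ vanishes at the interior points of that segment. Hence $f$ has a constant value $f^*$ on $S$, and

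$$\langle\nabla f(x^*),x^{**}-x^*\rangle=0\quad\forall x^*,x^{**}\in S.\tag{4}$$

In terms of tangent, normal and polar cones, the weak sharpness condition of [7,16] is

$$-\nabla f(x^*)\in\operatorname{int}\bigcap_{x\in S}[T_\Omega(x)\cap N_S(x)]^\circ\quad\forall x^*\in S.\tag{WS}$$

For $x\in\Omega$ we have $x-\bar x\in T_\Omega(\bar x)\cap N_S(\bar x)$. So (WS) and (4) give, for each compact $Z\subseteq S$, a number $\mu>0$ such that every $x^*\in Z$ satisfies

$$\langle\nabla f(x^*),x-x^*\rangle\geqslant\mu\operatorname{dist}(x,S)\quad\forall x\in\Omega.\tag{5}$$

A *modulus* on a set is a nondecreasing function $\omega$ with $\omega(0+)=0$ such that $\|\nabla f(x)-\nabla f(v)\|\leqslant\omega(\|x-v\|)$ on that set. The gradient is *$\nu$-Hölder with constant $L$* if $Lt^\nu$ is a modulus.

The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, these constants and the meaning of "small $r$" depend only on the parameters, and on $\nu,L,\mu$ when these are given.

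**Lemma 2.1.** *For SPG2, let $\omega$ be a modulus on a convex set containing all $x_k$ and $p_k$.*

1. *$\langle d_k+\alpha_kg_k,x-p_k\rangle\geqslant0$ for all $x\in\Omega$. In particular, $\|d_k\|^2\leqslant\alpha_{\max}\delta_k$.*
2. *If $\lambda_k<1$, then $(1-\gamma)\delta_k\leqslant\|d_k\|\,\omega(\lambda_k\|d_k\|/\sigma_1)$.*
3. *If the run is infinite and $\{f_k\}$ is bounded below, then $d_k\to0$.*

**Proof.** Part 1 is the projection inequality. In part 2, the last rejected value $\lambda\leqslant\lambda_k/\sigma_1$ satisfies

$$f_k-\gamma\lambda\delta_k<f(x_k+\lambda d_k)\leqslant f_k-\lambda\delta_k+\lambda\|d_k\|\omega(\lambda\|d_k\|).$$

For part 3 we follow [11]. The sequence $F_k$ is nonincreasing and has a finite limit $F$. Choose $l(k)\in[k',k]$ with $f_{l(k)}=F_k$, and let $\mathcal K=\{l(k)-1:k\geqslant M\}$. For $j\in\mathcal K$ we have $\gamma\lambda_j\delta_j\leqslant F_j-F$. Along $\mathcal K$, part 1 therefore gives $\lambda_jd_j\to0$, and parts 1 and 2 then give $d_j\to0$.

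The residual $e(x)=\|P_\Omega(x-\nabla f(x))-x\|$ is uniformly continuous on the given set. By the standard monotonicity properties of the projection arc (cf. [8]),

$$\min\{1,\alpha_{\min}\}e(x_k)\leqslant\|d_k\|\leqslant\max\{1,\alpha_{\max}\}e(x_k).$$

Since $\|x_{j+1}-x_j\|\leqslant\|d_j\|$, induction on $i$ gives $d_{j+i}\to0$ along $j\in\mathcal K$ for $i=1,\dots,M$. Every $k\geqslant M$ has the form $j+i$. □

The first assertion of the next lemma is a perturbed form of the classical argument for finite termination [7,9].

**Lemma 2.2.** *Let $x\in\Omega$ and $\rho=\|x-\bar x\|>0$. Suppose that (5) holds at $x^*=\bar x$, and that $\omega$ is a modulus on $[\bar x,x]$ with $\omega(\rho)\leqslant\mu/2$. If $t\geqslant2\rho/\mu$, then $p=P_\Omega(x-t\nabla f(x))$ lies in $S$, and $\|p-x\|\leqslant\rho+t\omega(\rho)$. If also*

$$2\rho\,\omega(\rho)+t\,\omega(\rho)^2\leqslant(1-\gamma)\mu\rho,\tag{6}$$

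*then $f(p)\leqslant f(x)+\gamma\langle\nabla f(x),p-x\rangle$.*

**Proof.** Put $u=\nabla f(x)-\nabla f(\bar x)$ and $w=x-tu$. Then $\|w-\bar w\|\leqslant\rho+t\omega(\rho)\leqslant t\mu$. For $v\in\Omega$, (4) and (5) give

$$\langle w-t\nabla f(\bar x)-\bar w,v-\bar w\rangle=\langle w-\bar w,v-\bar v\rangle+\langle w-\bar w,\bar v-\bar w\rangle-t\langle\nabla f(\bar x),v-\bar x\rangle\leqslant0.$$

Thus $p=\bar w\in S$. Since $P_S$ is nonexpansive, $\|p-\bar x\|\leqslant t\omega(\rho)$.

Now let $h=\langle\nabla f(\bar x),x-\bar x\rangle\geqslant\mu\rho$. Then

$$f(x)-f(p)\geqslant h-\rho\omega(\rho),\qquad\langle\nabla f(x),x-p\rangle\leqslant h+\rho\omega(\rho)+t\omega(\rho)^2,$$

and the last assertion follows from (6). □

The following volume estimate is related in spirit to rank bounds for perturbed identity matrices [2].

**Lemma 2.3.** *Let $(a_{kj})_{0\leqslant k,j<N}$ have rank at most $m$, and let $\varepsilon>0$. If $\sum_{j<k}|a_{kj}|\leqslant\varepsilon$ and $\sum_j|a_{kj}|\leqslant D$ for every $k$, then*

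$$\prod_{k<N}\left(1+\frac{|a_{kk}|}{2\varepsilon}\right)\leqslant\left(1+\frac D\varepsilon\right)^m.$$

**Proof.** Let $a_j$ be the columns and $V$ their span, which we may assume nonzero. Define

$$Z_0=\{v\in V:\|v\|_\infty\leqslant\varepsilon\},\qquad Z_{k+1}=Z_k+[-a_k,a_k].$$

On $Z_k$ the $k$th coordinate is at most $2\varepsilon$ in absolute value. If $a_{kk}\neq0$, each nonempty interval $\{t:v+ta_k\in Z_k\}$ therefore has length at most $4\varepsilon/|a_{kk}|$. Passing to $Z_{k+1}$ increases this length by $2$. By Fubini's theorem in $V$,

$$\operatorname{vol}Z_{k+1}\geqslant(1+|a_{kk}|/(2\varepsilon))\operatorname{vol}Z_k.$$

This also holds when $a_{kk}=0$. Finally, $Z_N\subseteq(1+D/\varepsilon)Z_0$. □

**Lemma 2.4** (*Azagra, Le Gruyer and Mudarra* [4, Theorem 4.11]). *Let $E$ be a subset of a Hilbert space $X$, let $0<\nu\leqslant1$, and let $c>0$. Suppose that $f:E\to R$ and $G:E\to X$ satisfy*

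$$f(x)-f(v)-\langle G(v),x-v\rangle\geqslant c\|G(x)-G(v)\|^{1+1/\nu}\quad\forall x,v\in E.\tag{7}$$

*Then $f$ has a convex differentiable extension to $X$ whose gradient equals $G$ on $E$ and is $\nu$-Hölder, with a constant depending only on $c$ and $\nu$.*

## 3. Finite termination without convexity

**Theorem 3.1.**

1. *Suppose that (5) holds at $\bar x_k$ and that $\omega$ is a modulus on $[\bar x_k,x_k]$. If $\operatorname{dist}(x_k,S)>0$ is small enough in terms of $\omega$, $\mu$ and the parameters, then SPG1 gives $x_{k+1}\in S$. So does SPG2 if $\omega(t)=o(\sqrt t)$ as $t\to0$.*
2. *Suppose that (WS) holds and that $\nabla f$ has a modulus $o(\sqrt t)$ on each bounded subset of $\Omega$. Then every bounded run of SPG2 terminates finitely.*

**Proof.** (1) Let $\rho=\operatorname{dist}(x_k,S)$. For small $\rho$ we have $\omega(\rho)\leqslant\mu/2$ and $2\rho/\mu\leqslant\alpha_{\min}$, and (6) holds for all $t\leqslant2\rho/(\mu\sigma_1)$. So SPG1 rejects no value in $[2\rho/\mu,2\rho/(\mu\sigma_1)]$, and its search cannot jump over this interval. The accepted value is at least $2\rho/\mu$, and Lemma 2.2 applies.

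If $\omega(t)=o(\sqrt t)$, then for small $\rho$ condition (6) holds for all $t\leqslant\alpha_{\max}$. Hence SPG2 accepts $p_k\in S$.

(2) In an infinite bounded run, all $x_k$, $p_k$ and $\bar x_k$ lie in a compact convex subset of $\Omega$. Lemma 2.1(3) shows that all cluster points are stationary, so $\operatorname{dist}(x_k,S)\to0$. Condition (5) holds at all $\bar x_k$ with a single $\mu$. This contradicts part 1. □

All our examples share one setting. The set $\Omega$ is the nonnegative orthant of $R^n$ or $\ell^2$. Points are written $x=(y,z_1,z_2,\dots)$, the unit vectors are $e_0,e_1,\dots$, and $y_k$ is the $y$-coordinate of $x_k$. Put $S_0=\{x\in\Omega:y=0\}$.

At every $x\in S_0$ we have $T_\Omega(x)\cap N_{S_0}(x)=R_+e_0$. Hence (WS) holds whenever $S=S_0$ and $\nabla f=e_0$ on $S_0$.

Let $\psi(y)=y+|y|^{3/2}$. As in a resisting oracle argument [15], we first construct a run with the data

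$$\begin{gathered}f=0\ \text{ and }\ \nabla f=e_0\ \text{ on }S_0,\\ f(x_k)=\psi(y_k),\qquad\nabla f(x_k)=\psi'(y_k)e_0-A_ke_{i(k)},\end{gathered}\tag{8}$$

and afterwards find a function that has these data.

**Lemma 3.1.** *Fix the parameters, $\alpha_0$, a backtracking rule and coordinate indices $i(k)\geqslant1$. For small $r>0$ there are points $x_k\in\Omega$ and numbers $A_k$ with*

$$x_0=re_0,\qquad0<A_k\leqslant C\sqrt{y_k},\qquad(1-\sigma_2)y_k\leqslant y_{k+1}\leqslant(1-\sigma_1)y_k\tag{9}$$

*that have the following property. If $f$ satisfies (8) for $k\leqslant N$, then SPG2 generates $x_0,\dots,x_N$. For every $k\leqslant N$ it rejects the trial point*

$$p_k=x_k-y_ke_0+\alpha_kA_ke_{i(k)}\in S_0.\tag{10}$$

**Proof.** Put $\eta=(1-\sigma_2)(1-\sqrt{1-\sigma_1})$. Then

$$\psi((1-\lambda)y)\leqslant(1-\lambda)\psi(y)-\eta y^{3/2}\quad\forall y\geqslant0,\ \lambda\in[\sigma_1,\sigma_2].\tag{11}$$

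Suppose that $x_0,\dots,x_k$ and $A_0,\dots,A_{k-1}$ have been chosen. The prescribed values decrease, so $F_k=\psi(y_{k'})$. Set

$$a_k=(F_k+\eta y_k^{3/2})/\gamma-y_k\psi'(y_k).$$

For small $r$ we have $a_k\geqslant y_k(1/\gamma-1-\frac32\sqrt r)>0$. Also $a_k\leqslant Cy_k$, because $y_{k'}\leqslant(1-\sigma_2)^{1-M}y_k$.

By (3) and (8), $\alpha_k$ is a continuous function of the number $A_k$ still to be chosen, with values in $[\alpha_{\min},\alpha_{\max}]$. For $k=0$ this function is constant. The intermediate value theorem gives $A_k>0$ with $\alpha_kA_k^2=a_k$, and so $A_k\leqslant C\sqrt{y_k}$.

For $r\leqslant\alpha_{\min}$ the projection is given by (10), and

$$\gamma\delta_k=\gamma\big(y_k\psi'(y_k)+\alpha_kA_k^2\big)=F_k+\eta y_k^{3/2}.$$

Thus $f(p_k)=0>F_k-\gamma\delta_k$, and $p_k$ is rejected. Using only data already prescribed, the rule now returns some $\lambda_k\in[\sigma_1,\sigma_2]$. Put $x_{k+1}=x_k+\lambda_kd_k$. By (11),

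$$\psi(y_{k+1})\leqslant(1-\lambda_k)F_k-\eta y_k^{3/2}\leqslant F_k-\gamma\lambda_k\delta_k,$$

so $\lambda_k$ is accepted. This completes the induction. □

**Theorem 3.2.** *Fix any parameters, any $\alpha_0$ and any backtracking rule, and let $\Omega=R_+^2$. There are $x_0\in\Omega$ and a function $f:R^2\to R$ with a $1/2$-Hölder gradient such that:*

1. *the stationary points and the global minimizers both form the set $S_0$, and (WS) holds;*
2. *SPG2 generates an infinite convergent sequence, although $p_k\in S_0$ for every $k$;*
3. *the projected gradients satisfy $\|P_{T_\Omega(x_k)}(-g_k)\|\geqslant1$ for every $k$.*

**Proof.** Apply Lemma 3.1 with $i(k)=1$ for all $k$. By (9), the discs with centres $x_k$ and radii $\rho_k=\sigma_1y_k/4$ are disjoint and lie in $\{y>0\}$. Let $\chi$ be smooth, supported in the open unit disc, and equal to $1$ near $0$. Define

$$\phi_k(x)=-A_k\langle e_1,x-x_k\rangle\,\chi\Big(\frac{x-x_k}{\rho_k}\Big),\qquad f(x)=\psi(y)+\sum_{k\geqslant0}\phi_k(x).$$

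We have

$$|\phi_k|\leqslant Cy_k^{3/2},\qquad\|\nabla\phi_k\|\leqslant Cy_k^{1/2},\qquad\|\nabla^2\phi_k\|\leqslant Cy_k^{-1/2}.$$

So the series converges uniformly together with its gradient, and the maps $\nabla\phi_k$ are $1/2$-Hölder with a common constant. Any two points meet at most two supports. Hence $\nabla f$ is $1/2$-Hölder. By construction, (8) holds for all $k$.

On $\Omega$ we have $\partial f/\partial y\geqslant1-C\sqrt r\geqslant1/2$ for small $r$, which proves part 1. Part 2 follows from Lemma 3.1 and $\sum\|d_k\|\leqslant C\sum\sqrt{y_k}<\infty$. Finally, $-g_k\in T_\Omega(x_k)$ and $\|g_k\|\geqslant\psi'(y_k)\geqslant1$. □

**Remark.** This example satisfies every hypothesis of Corollary 3.5 and Theorem 5.1 of [16], and violates both conclusions for SPG2. By Theorem 3.1(2), no example with properties 1 and 2 has a modulus $o(\sqrt t)$.

## 4. Finite termination for convex problems

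From now on $f$ is convex on $\Omega$, so $S$ is the solution set. We assume

$$f(x)-f^*\geqslant\mu\operatorname{dist}(x,S)\quad\forall x\in\Omega.\tag{12}$$

By (5) and convexity, (WS) implies (12) for some $\mu>0$.

For $x\in\Omega$, the number

$$h(x)=\langle\nabla f(x^*),x-x^*\rangle$$

does not depend on $x^*\in S$. Indeed, by (4) the function $f-\langle\nabla f(x^*),\cdot\rangle$ is minimized over $\Omega$ at every $x^{**}\in S$. Its optimality condition and (4) give $\langle\nabla f(x^{**}),x-x^{**}\rangle\geqslant\langle\nabla f(x^*),x-x^*\rangle$, and symmetry gives equality.

Differentiating (12) at $\bar x$ along $[\bar x,x]$ gives $h(x)\geqslant\mu\operatorname{dist}(x,S)$. So (5) holds on all of $S$.

Let $\omega$ be a modulus on $\Omega$. We call $N$ consecutive iterations of SPG2 a *rejection phase* if $p_k\in S$ and $\lambda_k<1$ in each of them. Number these iterations $0,\dots,N-1$, and put

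$$r=\operatorname{dist}(x_0,S),\qquad r_k=r\prod_{j<k}(1-\lambda_j),\qquad u_k=g_k-\nabla f(\bar x_k).$$

Define affine functions $\ell_k$, with gradients $u_k$, and numbers $b_{kj}$ by

$$\ell_k(x)=f_k-f^*+\langle g_k,x-x_k\rangle-\langle\nabla f(\bar x_k),x-\bar x_k\rangle,$$

$$b_{kj}=-\ell_k(p_j)=\langle g_k,x_k-p_j\rangle-(f_k-f^*).\tag{13}$$

The matrix $(b_{kj})$ has rank at most $n+1$. The next lemma shows that rejection makes its diagonal large, while convexity makes its lower triangle small.

**Lemma 4.1.** *In a rejection phase the following hold.*

1. *$\operatorname{dist}(x_k,S)\leqslant r_k$, $\ \|u_k\|\leqslant\omega(r_k)$, and $\delta_k\geqslant h(x_k)=h(x_0)r_k/r\geqslant\mu r_k$.*
2. *$0\leqslant b_{kj}\leqslant\|u_k\|\|p_j-x_k\|$ for all $j,k$, and $b_{kk}\geqslant(1-\gamma)\delta_k$.*
3. *$0\leqslant\ell_k(x_j)\leqslant\|u_k\|r_j$ for $j\leqslant k$, and*

$$\sum_{j<k}\frac{\lambda_j}{r_{j+1}}\,b_{kj}\leqslant\|u_k\|.\tag{14}$$

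**Proof.** We have $x_{j+1}=(1-\lambda_j)x_j+\lambda_jp_j$. The distance to $S$ is convex, $h$ is affine, and both vanish at $p_j$. Convexity also gives $\delta_k\geqslant f_k-f^*\geqslant h(x_k)$. This proves part 1.

On $\Omega$ we have $\ell_k\leqslant f-f^*-h$, with equality at $x_k$. Hence $\ell_k\leqslant0$ on $S$ and $\ell_k(x_k)\geqslant0$, which gives the bounds on $b_{kj}$. Since $p_k$ is rejected, $f^*>f_k-\gamma\delta_k$. Then (13) gives the bound on $b_{kk}$.

For part 3, observe that

$$\frac{\ell_k(x_{j+1})}{r_{j+1}}=\frac{\ell_k(x_j)}{r_j}-\frac{\lambda_j}{r_{j+1}}b_{kj}.$$

So $\ell_k(x_j)/r_j$ is nonincreasing in $j$. It is nonnegative at $j=k$. At $j=0$ it is at most $\|u_k\|$, because $\ell_k(\bar x_0)\leqslant0$. Both assertions follow. □

**Lemma 4.2.** *Consider a rejection phase with $r\leqslant1$ and all $\|d_k\|\leqslant1$. Let $\varepsilon>0$ satisfy $\varepsilon\geqslant\omega(r)$ and*

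$$\Gamma:=\log\left(1+\frac{(1-\gamma)\mu}{2\varepsilon}\right)\geqslant\frac{4(n+1)}{1-\sigma_2}.$$

*Then $\Lambda=\sum_{k<N}\lambda_k$ satisfies*

$$\Lambda\leqslant\frac{2(n+1)\log(2/r^2)}{\Gamma},\qquad r_N\geqslant re^{-\Lambda/(1-\sigma_2)}.$$

**Proof.** The second inequality holds because $\lambda_k\leqslant\sigma_2$. For the first, apply Lemma 2.3 to $a_{kj}=\lambda_jb_{kj}/r_{j+1}$. Lemma 4.1 gives $\sum_{j<k}a_{kj}\leqslant\varepsilon$ and $a_{kk}\geqslant(1-\gamma)\mu\lambda_k$. Moreover,

$$\sum_{j<N}\frac{\lambda_j}{r_{j+1}}=\frac1{r_N}-\frac1r,\qquad\|p_j-x_k\|\leqslant1+\Lambda\leqslant e^\Lambda\leqslant\frac1{r_N}.$$

So we may take $D=\varepsilon/r_N^2$. Since $\log(1+\lambda t)\geqslant\lambda\log(1+t)$ for $\lambda\in[0,1]$ and $t\geqslant0$, we obtain

$$\Gamma\Lambda\leqslant(n+1)\log\frac2{r_N^2}\leqslant(n+1)\log\frac2{r^2}+\frac{2(n+1)}{1-\sigma_2}\Lambda.$$

The last term is at most $\Gamma\Lambda/2$. □

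**Theorem 4.1.** *Let $f$ be convex on $\Omega\subseteq R^n$, let (12) hold, and let $\nabla f$ be uniformly continuous on $\Omega$. Then every run of SPG2 terminates finitely.*

**Proof.** Suppose that the run is infinite. Then $d_k\to0$ by Lemma 2.1(3). By (12), convexity and Lemma 2.1(1),

$$\mu\|p_k-\bar p_k\|\leqslant\langle\nabla f(p_k),p_k-\bar p_k\rangle\leqslant\left(\frac{\|d_k\|}{\alpha_{\min}}+\omega(\|d_k\|)\right)\|p_k-\bar p_k\|.$$

Hence $p_k\in S$ for all large $k$. For these $k$ we have $\lambda_k<1$, since the run does not stop, and $\operatorname{dist}(x_k,S)\leqslant\|d_k\|\to0$.

After discarding finitely many iterations, Lemma 4.2 applies for every $N$ with the same $r$ and $\varepsilon$. Thus $h(x_N)\geqslant\mu r_N$ is bounded away from zero. But (4) gives $h(x_N)\leqslant\|\nabla f(\bar x_0)\|\operatorname{dist}(x_N,S)\to0$, a contradiction. □

The use of the dimension in this proof cannot be avoided.

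**Theorem 4.2.** *Fix any parameters, any $\alpha_0$ and any backtracking rule. There is $L_0$, depending only on the parameters, such that the following holds for all small $r$. Let $X=R^n$ with $n\geqslant2$, or $X=\ell^2$, and let $\Omega$ be the nonnegative orthant. Then there is a convex function $f:X\to R$, whose gradient is $1/2$-Hölder with constant $L_0$, such that:*

1. *$S=S_0$, (WS) holds, and (12) holds with $\mu=1$;*
2. *SPG2, started at $re_0$, needs at least $n$ iterations if $X=R^n$, and never terminates if $X=\ell^2$.*

**Proof.** Use Lemma 3.1 with $i(k)=k+1$, keeping only $k\leqslant n-2$ when $X=R^n$. Let $E$ consist of $S_0$ and these points $x_k$. We verify (7) for the data (8) with $\nu=1/2$.

Take distinct $x,v\in E$, and write their $y$-coordinates as $a^2$ and $b^2$ with $a,b\geqslant0$. If both points lie in $S_0$, both sides of (7) vanish. Otherwise (9) gives

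$$\min\{a,b\}\leqslant\sqrt{1-\sigma_1}\max\{a,b\}.$$

By (10), $\langle e_{k+1},x_k\rangle=0$. So when $v=x_k$, the term $A_k\langle e_{k+1},x-v\rangle$ on the left side of (7) is nonnegative. In all cases, the left side is therefore at least

$$a^3-b^3-\tfrac32b(a^2-b^2)=(a-b)^2(a+b/2)\geqslant c\max\{a,b\}^3.$$

On the other hand, $\|G(x)-G(v)\|\leqslant C\max\{a,b\}$. Lemma 2.4 now gives $f$, with a Hölder constant independent of $X$ and $r$.

By convexity, $f(x)\geqslant y=\operatorname{dist}(x,S_0)$ on $\Omega$. This proves part 1. By Lemma 3.1, $p_k$ is rejected for every retained $k$, so $y_{k+1}>0$. This proves part 2. □

## 5. Bounds on the number of iterations

Let $T$ be the first index with $x_T\in S$. For $0<\nu\leqslant1$ put

$$\kappa=\frac{1-\nu}{2\nu},\qquad\theta=\kappa-\nu=\frac{(1+\nu)(1-2\nu)}{2\nu}.$$

**Theorem 5.1.** *Let $f$ be convex on $\Omega\subseteq R^n$, let (12) hold, and let $\nabla f$ be $\nu$-Hölder on $\Omega$ with constant $L$. If $r=\operatorname{dist}(x_0,S)>0$ is small, then $T=1$ for SPG1. For SPG2,*

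1. *$T=1$ if $\nu>1/2$;*
2. *$T\leqslant Cn$ if $\nu=1/2$;*
3. *$T\leqslant Cr^{-\theta}$ if $\nu<1/2$.*

*In part 3 only, $C$ and the smallness of $r$ may also depend on $n$.*

**Proof.** Theorem 3.1(1) covers SPG1 and part 1. Now let $\nu\leqslant1/2$. For small $r$, Lemma 2.2 and induction give $p_k\in S$, $\operatorname{dist}(x_k,S)\leqslant r$ and $\|d_k\|\leqslant1$ throughout the run. For any $N<T$, the first $N$ iterations thus form a rejection phase, and it suffices to bound $N$. Lemma 2.1(1) and (2) give

$$\lambda_k\geqslant c\,\delta_k^{\kappa}.\tag{15}$$

(2) By (15) and Lemma 4.1, $\lambda_j\geqslant c\sqrt{r_j}$. Consequently,

$$\sum_jr_j\leqslant C\sum_j\lambda_j\sqrt{r_j}\leqslant C\sum_j(\sqrt{r_j}-\sqrt{r_{j+1}})\leqslant C.$$

The vectors $w_k=u_k/\sqrt{r_k}$ and $v_j=d_j/\sqrt{r_j}$ have norm at most $C$, by Lemmas 4.1 and 2.2. Since $-\langle u_k,d_j\rangle=b_{kj}+\ell_k(x_j)$, Lemma 4.1 gives

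$$|\langle w_k,v_k\rangle|\geqslant(1-\gamma)\mu,\qquad|\langle w_k,v_j\rangle|\leqslant\frac{b_{kj}}{\sqrt{r_kr_j}}+L\sqrt{r_j}\quad(j<k).$$

By (14) and $\lambda_j\geqslant c\sqrt{r_j}$, we have $\sum_{j<k}b_{kj}/\sqrt{r_kr_j}\leqslant C$. Hence $\sum_{j<k}\langle w_k,v_j\rangle^2\leqslant C$.

We now use the determinant potential familiar from online learning [1]. Let $Q_k=I+\sum_{j<k}v_jv_j^{\mathsf T}$. Then $w_k^{\mathsf T}Q_kw_k\leqslant C$, and the Cauchy–Schwarz inequality gives

$$\frac{\det Q_{k+1}}{\det Q_k}=1+v_k^{\mathsf T}Q_k^{-1}v_k\geqslant1+\frac{\langle w_k,v_k\rangle^2}{w_k^{\mathsf T}Q_kw_k}\geqslant1+c.$$

Therefore

$$(1+c)^{N/n}\leqslant(\det Q_N)^{1/n}\leqslant\frac{\operatorname{tr}Q_N}n\leqslant1+C\frac Nn,$$

which bounds $N/n$.

(3) Constants may now depend on $n$. Lemma 4.2 with $\varepsilon=Lr^\nu$ gives $\Lambda\leqslant C$ and $r_N\geqslant cr$. By Lemma 4.1,

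$$\delta_k\geqslant c\,h(x_0)\geqslant cr,\qquad\delta_k\leqslant\frac{\|u_k\|\|d_k\|}{1-\gamma}\leqslant C.\tag{16}$$

Since $p_k\in S$, convexity shows that $f_k$ is nonincreasing. Summing (2), we get

$$\gamma\sum_k\lambda_k\delta_k\leqslant\sum_k(f_{k'}-f_{k+1})\leqslant M(f_0-f^*)\leqslant M\big(h(x_0)+Lr^{1+\nu}\big)\leqslant Ch(x_0).$$

It follows that

$$\sum_k\lambda_k\|d_k\|\leqslant\Big(\Lambda\alpha_{\max}\sum_k\lambda_k\delta_k\Big)^{1/2}\leqslant C\sqrt{h(x_0)}.\tag{17}$$

Fix $\Delta>0$ such that $\mathcal I=\{k<N:\Delta\leqslant\delta_k<2\Delta\}$ is nonempty. For $j,k\in\mathcal I$, (16), (17) and Lemma 2.1(1) give $\|p_k-p_j\|\leqslant C\sqrt\Delta$. By (13) and Lemma 2.1(1),

$$b_{kj}\leqslant\delta_k+\langle g_k,p_k-p_j\rangle\leqslant\delta_k+\|d_k\|\|p_k-p_j\|/\alpha_{\min}\leqslant C\Delta.$$

So the matrix $(b_{kj}/\Delta)_{k,j\in\mathcal I}$ has entries in $[0,C]$ and diagonal entries at least $1-\gamma$. By (14) and (15), the entries to the left of the diagonal in any row sum to at most

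$$W=1+Cr^{1+\nu}\Delta^{-1-\kappa}.$$

Since $W\geqslant1$, Lemma 2.3 yields

$$c\,|\mathcal I|/W\leqslant(n+1)\log(1+C|\mathcal I|/W),$$

and so $|\mathcal I|\leqslant CW$. Summing over dyadic values of $\Delta$ that cover the range (16), we obtain

$$N\leqslant C\log(1/r)+Cr^{\nu-\kappa}\leqslant Cr^{-\theta}.\qquad\square$$

Theorem 4.2 shows that part 2 is sharp. We next show that part 3 is sharp. The run zigzags among nearly affine pieces, in the manner of the stalling studied by Asl and Overton [3] for nonsmooth functions. Here the pieces are arranged so that the step stays constant despite the nonmonotone memory.

**Theorem 5.2.** *Let $0<\nu<1/2$. Let SPG2 use $\alpha_0=\alpha_{\min}$ and the rule $\lambda\mapsto\sigma\lambda$, where $\sigma\in[\sigma_1,\sigma_2]$ and $\gamma<\min\{\sigma,1-\sigma\}$. Let $n\geqslant1+M/\gamma$ and $\Omega=R^n_+$.*

*For every small $r$ there is a convex function $f:R^n\to R$, whose gradient is $\nu$-Hölder with constant $L_0$, such that $S=S_0$, (WS) holds, (12) holds with $\mu=1$, and the run from $re_0$ satisfies*

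$$T\geqslant c\,r^{-\theta}.$$

*Here $L_0$, $c$ and the smallness of $r$ depend only on $\nu$, $\sigma$ and the parameters.*

**Proof.** The interval $(\sigma/\gamma,1/\gamma)$ contains an integer $J\geqslant2$. Put $m=JM\leqslant n-1$. Choose $0=\tau_0<\tau_1<\cdots$ with $\tau_1>\gamma$ and $\tau_{k+M}=\tau_k+1/J$. Then

$$\tau_{k+m}=\tau_k+1,\qquad\tau_k\leqslant k,\qquad\tau_1\leqslant\tau_{k+1}-\tau_{k'}\leqslant1/J.$$

Since $\sigma/J<\gamma<\tau_1$, we can fix $K\geqslant1$ with

$$\gamma(K+2)\leqslant K\tau_1,\qquad\sigma(2M+K/J)+2<\gamma K.\tag{18}$$

Let $\lambda$ be the power of $\sigma$ in $(\sigma r^\kappa,r^\kappa]$, and set

$$\alpha=\alpha_{\min},\quad A=\sqrt{Kr/\alpha},\quad B=r^\nu,\quad s=\lambda\alpha A,\quad N=\lfloor r^{-\theta}/(8K)\rfloor.$$

Thus $As=\lambda Kr$ and $NK\lambda\leqslant r^\nu/8$. With $i(k)=1+(k\bmod m)$, define

$$x_0=re_0,\qquad x_{k+1}=x_k-\lambda y_ke_0+se_{i(k)},$$

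$$\phi_i(x)=B(y-r/2)-A(z_i+s\tau_{i-1}),\quad i=1,\dots,m.$$

Induction on $k$, using $\tau_{k+m}=\tau_k+1$, gives

$$\phi_{i(j)}(x_k)=B(y_k-r/2)-\lambda Kr\,\tau_j\quad\text{for }k\leqslant j<k+m.\tag{19}$$

For $k\leqslant N$ we have $7r/8\leqslant y_k\leqslant r$, and hence $\phi_{i(k)}(x_k)\geqslant r^{1+\nu}/4$. On $S_0$, every $\phi_i$ is at most $-r^{1+\nu}/2$.

We first construct $f$. On $S_0$ prescribe the value and gradient of the function $y$. At $x_k$, for $k\leqslant N$, prescribe those of $y+\phi_{i(k)}$. There are three cases in (7).

- For two points of $S_0$, or for $x_j,x_k$ with $i(j)=i(k)$, both sides vanish.
- For $x_k$ and a point of $S_0$, in either order, the left side is at least $r^{1+\nu}/4$. The gradients differ by at most $Cr^\nu$.
- For $x_j,x_k$ with $i(j)\neq i(k)$, (19) shows that the left side is at least $\lambda Kr\min_l(\tau_{l+1}-\tau_l)\geqslant cr^{(1+\nu)/(2\nu)}$. The gradients differ by $\sqrt2A\leqslant Cr^{1/2}$.

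So (7) holds with a constant independent of $r$ and $n$, and Lemma 2.4 gives $f$. Convexity gives $f\geqslant y$ on $\Omega$, which proves the assertions on $S$, (WS) and (12).

We now check the run. Suppose that SPG2 has generated $x_0,\dots,x_k$ with $k<N$, and that $\alpha_k=\alpha$. Then

$$d_k=-y_ke_0+\alpha Ae_{i(k)},\qquad Kr\leqslant\delta_k\leqslant(K+2)r.$$

The prescribed values decrease, so

$$F_k-f(x_{k+1})=(1+B)(y_{k'}-y_{k+1})+\lambda Kr(\tau_{k+1}-\tau_{k'}).$$

This number lies between $\lambda Kr\tau_1$ and $\lambda r(2M+K/J)$. By (18), $\lambda$ passes the test (2).

Let $\lambda/\sigma\leqslant t\leqslant1$. Since $i(k+1)\neq i(k)$, we have $\langle\nabla f(x_{k+1}),d_k\rangle\geqslant-2r$. Convexity gives $f(x_k+td_k)\geqslant f(x_{k+1})-2tr$. By (18),

$$F_k-f(x_k+td_k)\leqslant tr\big(\sigma(2M+K/J)+2\big)<\gamma t\delta_k.$$

Thus all larger trial values are rejected, and $\lambda_k=\lambda$. The quotient in (3) equals

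$$\lambda\,\frac{y_k^2+\alpha^2A^2}{\alpha A^2}\leqslant\lambda(\alpha+r/K)<\alpha$$

for small $r$, so $\alpha_{k+1}=\alpha$. By induction, the run reaches $x_N\notin S$. Hence $T\geqslant N+1\geqslant r^{-\theta}/(8K)$. □

The condition on $\gamma$ covers, for example, $\gamma=10^{-4}$ with any $\sigma\in[0.1,0.9]$. The function in Theorem 5.2 depends on $r$. A weaker lower bound holds for a single explicit problem in the plane, without any restriction on the line search.

**Theorem 5.3.** *Fix any parameters. Let $0<\nu<1/2$ and $\beta=1/M$, and on $\Omega=R^2_+$ let*

$$f(y,z)=y+\phi(y,z),\qquad\phi(y,z)=\frac{y^{1+\nu+\beta}}{(y+z)^\beta},\qquad\phi(0,0)=0.$$

*Then $f$ is convex on $\Omega$, its gradient is $\nu$-Hölder there, and (12) holds with $\mu=1$. For small $r$, every run of SPG2 from $(r,0)$ satisfies $T\geqslant c\log(1/r)$.*

**Proof.** The function $y^aw^{-\beta}$ is convex for $y\geqslant0$, $w>0$ when $a\geqslant1+\beta$, so $f$ is convex on $\Omega$. On $\Omega\cap\{y>0\}$ we have $\|\nabla\phi\|\leqslant Cy^\nu$ and $\|\nabla^2\phi\|\leqslant Cy^{\nu-1}$, which gives the Hölder property. Also $f\geqslant y$ and $f=0$ on $S_0$, which gives (12). To extend $f$ to a $C^1$ function on $R^2$, put $|y|$ in the numerator of $\phi$ and extend $y+z$ to a function that is homogeneous of degree one, and smooth and positive off the origin.

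Write $x_k=(y_k,z_k)$, and put

$$w_k=y_k+z_k,\quad\phi_k=\phi(x_k),\quad A_k=\beta\phi_k/w_k,\quad\xi_k=\lambda_k\alpha_kA_k^2.$$

Since $\partial\phi/\partial y\geqslant0$, for $r\leqslant\alpha_{\min}$ we have $p_k=(0,z_k+\alpha_kA_k)$ and $\lambda_k\delta_k\geqslant\xi_k$. Choose $H$ with $(4/\gamma)2^M(1+MH)^{1-\beta}\leqslant H$, and let $K=\max\{MH,2/\gamma\}$.

We claim that $\xi_k\leqslant H\phi_k$ as long as

$$\alpha_{\min}A_j^2\geqslant Kr\quad\text{for all }j\leqslant k.\tag{20}$$

Under (20) we have $r\lambda_j\leqslant\xi_j/K$. If $\xi_j\leqslant H\phi_j$, then $\lambda_j\leqslant r^\nu$ and $w_{j+1}\leqslant w_j+\xi_j/A_j\leqslant(1+MH)w_j$. For small $r$ this gives

$$\phi_{j+1}\geqslant\tfrac12(1+MH)^{-\beta}\phi_j,\qquad A_{j+1}\geqslant cA_j.\tag{21}$$

Assume the claim for $j<k$, and let $\Phi=\max_{k'\leqslant j\leqslant k}\phi_j$. By (21), $\Phi\leqslant2^M(1+MH)^{1-\beta}\phi_k$. The test (2) gives

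$$\gamma\xi_k\leqslant\Phi+y_{k'}-y_{k+1}\leqslant\Phi+\frac1K\sum_{j=k'}^k\xi_j\leqslant2\Phi+\frac\gamma2\xi_k.$$

Hence $\xi_k\leqslant4\Phi/\gamma\leqslant H\phi_k$, which proves the claim.

Now $A_0=\beta r^\nu$ and $2\nu<1$. By (21), condition (20) persists for at least $c\log(1/r)$ iterations, and it implies $y_k>0$. □

## 6. Final remarks

These effects require a solution set with more than one point. If $S$ is a singleton, then $p=\bar x$ in Lemma 2.2 and the term $t\omega(\rho)^2$ drops out of (6). SPG2 then stops in one step near $S$ for every modulus. The size of the Hölder constant in Theorem 4.2 also matters: by (6), one step suffices for small $r$ when $\nu=1/2$ and $\alpha_{\max}L^2<(1-\gamma)\mu$.

There is a simple remedy. If SPG2 also tests each rejected point $p_k$ for stationarity, Lemma 2.2 restores termination in one step near $S$ for every modulus. The cost is one extra gradient and one extra projection in each iteration that backtracks.

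For $\nu<1/2$ we have not determined the exact order in dimensions below $1+M/\gamma$, or for line searches outside Theorem 5.2. For fixed $n\geqslant2$, $\mu=1$ and a sufficiently large Hölder constant, Theorems 5.3 and 5.1 place it between $\log(1/r)$ and $r^{-\theta}$.
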